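# Generalized Vector Quasi-Equilibrium Problems with Relaxed Continuity on Nonmetrizable Compact Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We strengthen Patriche's existence theorem for generalized vector quasi-equilibrium problems with almost lower semicontinuous data. The underlying sets may be weakly compact or, more generally, Gul'ko compact. The continuity and irreflexivity hypotheses are weakened, four auxiliary hypotheses are removed, and the solution is located in a smaller set. As a consequence, a correspondence with nonempty closed convex values from a weakly compact convex set into itself has a fixed point if, at each point, it is upper or lower semicontinuous for the weak topology. Both results fail for Corson compact convex sets and for uncountable Tychonoff cubes.

## 1. Introduction

Vector quasi-equilibrium problems provide a common language for constrained games, quasi-variational inequalities and vector optimization. Patriche [14, Theorem 1] proved an existence theorem for them on norm compact convex subsets of Banach spaces. There, the constraint correspondence $K$ and the correspondence of feasible improvements are only almost lower semicontinuous. In exchange, closures of graphs enter both the irreflexivity hypothesis and the conclusion. In particular, the solution is only known to satisfy $x\in\overline K(x)$, which can be far from feasibility (Example 1).

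For lower semicontinuous data, closures of graphs can be avoided by means of Michael's selection theory [13]. This is the route of Wu [17] and of Castellani and Giuli [3], and it requires metrizable strategy sets. The results we know in nonmetrizable spaces either pass to closures of graphs or upper semicontinuous majorants, as in [11, 18], or rely on the existence of local selections, as with the continuous inclusion property of He and Yannelis [10].

Our main result, Theorem 1, improves [14, Theorem 1] in four ways.

- The sets need only be Gul'ko compact. This covers all weakly compact convex subsets of Banach spaces, separable or not.
- The correspondences need only have an approximate inclusion property. For instance, each may be upper semicontinuous at some points and almost lower semicontinuous at the others.
- Wherever a correspondence is locally semicontinuous, the closure of its graph is replaced by the closure of its values, in both the hypothesis and the conclusion.
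- The interiority condition, the boundary condition and the two conditions on lower sections are dropped.

Some restriction on the sets is unavoidable. Theorem 3 shows that the result fails in the next classical class of compacta, the Corson compacta. It also shows that metrizability cannot simply be deleted from Wu's fixed point theorem.

The main step is the construction of affine retractions onto metrizable subsets which respect the values of a lower semicontinuous correspondence. Coordinate retractions obtained by a closing-off argument are classical [2, 9], and the networks we use are related to Gruenhage's work [8]. The closest selection results are those of Corson and Lindenstrauss [4] and Marciszewski [12], which allow nonmetrizable ranges over separable metrizable domains. Here the domain is nonmetrizable as well. The device of switching between improvements and constraints goes back to Shafer and Sonnenschein [15] and is also used in [14].

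Section 2 fixes the terminology. The existence theorems are proved in Section 3. Section 4 contains applications and counterexamples, and Section 5 concludes.

## 2. Preliminaries and notation

All spaces are Hausdorff. A *compact convex set* is a nonempty compact convex subset of a real locally convex space, and $R$ always denotes such a set. In a normed space, $\mathbb B$ is the closed unit ball.

Let $\Phi:N\rightrightarrows R$ be a correspondence. Inclusions between correspondences, the closure $\operatorname{cl}\Phi$ and the convex hull $\operatorname{co}\Phi$ are understood pointwise. We write $\overline\Phi$ for the correspondence whose graph is the closure of the graph of $\Phi$. At a point $z\in N$, we call $\Phi$

- *lower semicontinuous* (l.s.c.) if every open set meeting $\Phi(z)$ meets $\Phi(z')$ for all $z'$ near $z$;
- *upper semicontinuous* (u.s.c.) if $\overline\Phi(z)=\operatorname{cl}\Phi(z)$;
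- *semicontinuous* if it is l.s.c. or u.s.c. at $z$;
- *almost lower semicontinuous* (a.l.s.c.) if for every neighborhood $V$ of $0$ there is $u\in R$ such that $u\in\Phi(z')+V$ for all $z'$ near $z$.

Since $R$ is compact, our u.s.c. condition follows from the usual one, and the two agree when $\Phi(z)$ is closed. In normed spaces, a.l.s.c. is the notion of Deutsch and Kenderov [5]: their point $u$ can be moved into $\Phi(z)\subset R$ at the cost of doubling $V$. An l.s.c. correspondence with nonempty values is a.l.s.c.

**Definition 1.** Let $\Omega_\Phi$ be the interior of the set of points at which $\Phi$ is semicontinuous. We put
$$
\Phi^\sharp(z)=\begin{cases}\operatorname{cl}\Phi(z),& z\in\Omega_\Phi,\\ \overline\Phi(z),& z\notin\Omega_\Phi.\end{cases}
$$

Thus $\operatorname{cl}\Phi\subset\Phi^\sharp\subset\overline\Phi$ and $(\operatorname{cl}\Phi)^\sharp=\Phi^\sharp$. The set $\Phi^\sharp(z)$ depends only on the behavior of $\Phi$ near $z$.

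A *Kakutani correspondence* $\Psi:N\rightrightarrows R$ has nonempty convex values and a closed graph. If $(\alpha_j)$ is a finite continuous partition of unity and $\Psi_j$ is Kakutani on $\{\alpha_j>0\}$, then $\sum_j\alpha_j\Psi_j$ is Kakutani, by compactness of $R$. Terms with coefficient zero are always omitted from such sums. By the Kakutani–Fan–Glicksberg theorem [6], every Kakutani correspondence $R\rightrightarrows R$ has a fixed point.

For $x\in[0,1]^\Gamma$, let $\operatorname{supp}x=\{\gamma:x_\gamma>0\}$. We take Sokolov's description [16] of Gul'ko compacta as the definition.

**Definition 2.** A compact space is *Gul'ko compact* if it is homeomorphic to a set $X\subset[0,1]^\Gamma$ for which there are $\Gamma_1,\Gamma_2,\ldots\subset\Gamma$ with the following property:

(G) for all $x\in X$ and $\gamma\in\Gamma$, there is $n$ such that $\gamma\in\Gamma_n$ and $\Gamma_n\cap\operatorname{supp}x$ is finite.

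A compact space is *Corson compact* if it is homeomorphic to a set of countably supported points of some cube $[0,1]^\Gamma$.

Condition (G) forces countable supports, so Gul'ko compacta are Corson compact. Metrizable compacta are Gul'ko compact: take $\Gamma=\mathbb N$ and $\Gamma_n=\{n\}$.

Weakly compact subsets of Banach spaces are also Gul'ko compact. By Amir and Lindenstrauss [1], such a set embeds in the unit ball of some $c_0(I)$ with the pointwise topology. The coordinates $\max\{0,\pm x_i-1/n\}$, grouped according to $n$, then satisfy (G).

## 3. Main results

Let $X,Y$ be compact convex sets and $D=X\times Y$. Points of $D$ are written $z=(x,y)$. Let $Z$ be a topological vector space, and let $C(x)\subset Z$ be a convex cone for each $x\in X$. Consider correspondences
$$
K:D\rightrightarrows X,\qquad T:D\rightrightarrows Y,\qquad f:D\times X\rightrightarrows Z .
$$
The problem studied in [14], where $K$ and $T$ depend only on $x$, is the following.

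**(GVQEP)** Find $z^*=(x^*,y^*)$ with $x^*\in\overline K(z^*)$, $y^*\in\overline T(z^*)$ and $f(z^*,u)\not\subset-\operatorname{int}C(x^*)$ for all $u\in K(z^*)$.

Fix one of the choices $\Lambda(x)=-\operatorname{int}C(x)$ or $\Lambda(x)=-C(x)$, and define
$$
P(z)=\{u\in X:f(z,u)\subset\Lambda(x)\},\qquad G=K\cap P,\qquad A=\{z:G(z)\ne\emptyset\}.
$$
We use three sets of feasible points:
$$
W_0=\{z:x\in K^\sharp(z),\ y\in T^\sharp(z)\},\qquad W=\operatorname{cl}W_0,\qquad
\widehat W=\{z:x\in\overline K(z),\ y\in\overline T(z)\}.
$$
The set $\widehat W$ is closed, so $W\subset\widehat W$. Every point of $\widehat W\setminus A$ solves (GVQEP). We look for a solution in the smaller set $W$.

**Definition 3.** A correspondence $\Phi:N\rightrightarrows R$ with nonempty convex values has the *approximate inclusion property* (AIP) if, for every compact metrizable $L\subset N$ and every neighborhood $V$ of $0$, there is a Kakutani correspondence $\Psi:L\rightrightarrows R$ with $\Psi\subset\Phi+V$ on $L$.

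**Lemma 1.** *Let $\Phi:N\rightrightarrows R$ have nonempty convex values.*

*a) If $\Phi$ has the AIP on a neighborhood of each point, then it has the AIP.*

*b) Let $\alpha:N\to[0,1]$ be continuous. If $\Phi$ has the AIP, and a correspondence $\Phi_1$ into $R$ has it on an open set containing the closed support of $\alpha$, then $\alpha\Phi_1+(1-\alpha)\Phi$ has the AIP.*

*c) If $\Phi$ has the AIP and $r:R\to R'$ is a continuous affine map of compact convex sets, then $r\circ\Phi$ has the AIP.*

*d) If at each point $\Phi$ is u.s.c. or a.l.s.c., then $\Phi$ has the AIP.*

*Proof.* Fix $L$ and a closed convex symmetric neighborhood $V$ of $0$.

For a), take a finite partition of unity on $L$ whose supports lie in the given neighborhoods, and use it to combine approximations on these supports. For b), combine approximations of $\Phi_1$ on the part of $L$ in the support of $\alpha$ and of $\Phi$ on $L$. Part c) follows from the uniform continuity of $r$.

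For d), each $z\in L$ at which $\Phi$ is a.l.s.c. has a relatively open neighborhood $U_z\subset L$ and a point $u_z\in R$ such that $u_z\in\Phi(z')+V$ for $z'\in U_z$. The union $O$ of these neighborhoods is paracompact. A partition of unity therefore gives a continuous $g:O\to R$ with $g(z)\in\Phi(z)+V$. Put
$$
\Psi(z)=\{g(z)\}\quad(z\in O),\qquad
\Psi(z)=(\operatorname{cl}\Phi(z)+V)\cap R\quad(z\in L\setminus O).
$$
At $z\in L\setminus O$ the correspondence $\Phi$ is u.s.c., so
$\overline\Psi(z)\subset(\overline\Phi(z)+V)\cap R=\Psi(z)$.
Hence $\Psi$ is Kakutani, and $\Psi\subset\Phi+2V$. ∎

The next lemma adapts Michael's iteration [13]. Related mixtures of upper and lower semicontinuity occur in the theory of differential inclusions [7].

**Lemma 2.** *Let $N$ be metrizable and let $R$ lie in a normed space. Suppose that $\Phi:N\rightrightarrows R$ has nonempty closed convex values and is semicontinuous at each point.*

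*a) $\Phi$ contains a Kakutani correspondence.*

*b) Let $\Psi:N\rightrightarrows R$ be Kakutani, with $d(u,\Phi(z))<\varepsilon$ whenever $u\in\Psi(z)$. Then $\Phi\cap(\Psi+\varepsilon\mathbb B)$ contains a Kakutani correspondence.*

*Proof.* We begin with an observation. If $g$ is continuous and $d(g(z),\Phi(z))<\varepsilon$ for all $z$, then $\Phi\cap(g+\varepsilon\mathbb B)$ is u.s.c. wherever $\Phi$ is u.s.c., and l.s.c. wherever $\Phi$ is l.s.c. The first assertion follows by taking limits. For the second, convexity shows that the points $u\in\Phi(z)$ with $\|u-g(z)\|<\varepsilon$ are dense in the intersection. This strict inequality persists under small changes of $u$ and $z$.

a) Let $N_l$ be the set of points at which $\Phi$ is l.s.c. We construct $\Phi=\Phi_0\supset\Phi_1\supset\cdots$ with nonempty closed convex values, each l.s.c. at the points of $N_l$ and u.s.c. at all other points.

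Given $\Phi_{n-1}$, a partition of unity as in Lemma 1 d) gives an open set $O_n\supset N_l$ and a continuous $g_n:O_n\to R$ with $d(g_n(z),\Phi_{n-1}(z))<1/n$. Set
$$
\Phi_n=\Phi_{n-1}\cap(g_n+\tfrac1n\mathbb B)\ \text{ on }O_n,\qquad \Phi_n=\Phi_{n-1}\ \text{ off }O_n .
$$
On $O_n$, the observation gives the required semicontinuity. If $z\notin O_n$, then $\overline{\Phi_n}(z)\subset\overline{\Phi_{n-1}}(z)=\Phi_n(z)$.

The intersection $\Phi_\infty=\bigcap_n\Phi_n$ has nonempty compact convex values. For $z\notin N_l$,
$$
\overline{\Phi_\infty}(z)\subset\bigcap_n\overline{\Phi_n}(z)=\Phi_\infty(z).
$$
For $z\in N_l$, the set $\overline{\Phi_\infty}(z)$ lies in $g_n(z)+\frac1n\mathbb B$ for every $n$. It is therefore a singleton and equals $\Phi_\infty(z)$. Thus $\Phi_\infty$ is Kakutani.

b) On the graph of $\Psi$, the correspondence $(z,u)\mapsto\Phi(z)\cap(u+\varepsilon\mathbb B)$ is semicontinuous at each point, by the observation. Part a) gives a Kakutani correspondence $\theta$ contained in it. Since $R$ is compact, $\theta'(z)=\bigcup_{u\in\Psi(z)}\theta(z,u)$ has a closed graph.

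Put $\Psi'=\operatorname{cl}\operatorname{co}\theta'$. For $\eta>0$ and $z'$ near $z$, we have $\theta'(z')\subset\theta'(z)+\eta\mathbb B$, and hence $\Psi'(z')\subset\Psi'(z)+\eta\mathbb B$. So $\Psi'$ is Kakutani. Its values lie in the closed convex sets $\Phi(z)\cap(\Psi(z)+\varepsilon\mathbb B)$. ∎

**Lemma 3.** *Let $N$ be a compact metric space and let $R$ lie in a normed space. Suppose that $\Phi:N\rightrightarrows R$ has closed convex values, that $H\subset\Phi$ has the AIP, and that $\delta>0$. There are Kakutani correspondences $H_n:N\rightrightarrows R$ with $H_n\subset H+\delta\mathbb B$ and the following property: if $u_n\in H_n(z_n)$, then every cluster point $(z,u)$ of $(z_n,u_n)$ satisfies $u\in\Phi^\sharp(z)$.*

*Proof.* Choose Kakutani correspondences $\Psi_n\subset H+\frac{\delta}{3n}\mathbb B$. By Lemma 2 b), there is a Kakutani correspondence
$$
\Psi'\subset\Phi\cap(\Psi_1+\tfrac\delta2\mathbb B)\quad\text{on }\Omega_\Phi .
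$$
Let $\alpha_n(z)=\min\{1,n\,d(z,N\setminus\Omega_\Phi)\}$, with $\alpha_n=1$ if $\Omega_\Phi=N$. Put $H_n=\alpha_n\Psi'+(1-\alpha_n)\Psi_n$. By convexity,
$$
H_n\subset H+\delta\mathbb B,\qquad H_n\subset\Phi+\tfrac{\delta}{3n}\mathbb B .
$$
The second inclusion gives $u\in\overline\Phi(z)$. If $z\in\Omega_\Phi$, then $H_n=\Psi'$ on a fixed neighborhood of $z$ for all large $n$, so $u\in\Psi'(z)\subset\Phi(z)$. ∎

The following lemma takes the place of metrizability.

**Lemma 4.** *Let $X,Y$ be Gul'ko compact convex sets. Let $\Phi_1,\dots,\Phi_m$ be arbitrary correspondences on $D$, each taking its possibly empty values in $X$ or in $Y$. There are continuous affine retractions of $X$ and $Y$, both denoted by $r$, onto metrizable compact convex subsets $X_0$ and $Y_0$, such that*
$$
r(\Phi_i^\sharp(z))\subset\Phi_i^\sharp(z)\qquad(z\in X_0\times Y_0,\ 1\le i\le m).
$$

*Proof.* Embed $X$ and $Y$ as in Definition 2, using disjoint index sets with union $\Gamma$, and merge the two sequences $(\Gamma_n)$. Filling in missing coordinates by zeros, we regard $X$, $Y$ and $D$ as subsets of $[0,1]^\Gamma$ satisfying (G). These embeddings need not be affine; convex combinations always refer to the original linear structures.

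For $S\subset\Gamma$, let $r_S$ replace all coordinates outside $S$ by zero. An *$S$-box* is a subset of the cube defined by finitely many conditions $v_\gamma\in I$, where $\gamma\in S$ and $I$ is an open interval with rational endpoints. Let $\mathcal N(S)$ consist of the finite intersections of traces of $S$-boxes on $D$ and sets of the form
$$
D_{n,F}=\{z\in D:\Gamma_n\cap\operatorname{supp}z\subset F\},\qquad F\subset S\text{ finite}.
$$

*Step 1. If $z\in D$, $\operatorname{supp}z\subset S$ and $U$ is a neighborhood of $z$, then $z\in B\subset U$ for some $B\in\mathcal N(S)$.*

It suffices to treat $U=\{z'\in D:z'_\gamma\in I\}$. The case $\gamma\in S$ is immediate. If $\gamma\notin S$, then $z_\gamma=0$. Choose $n$ by (G) and put $F=\Gamma_n\cap\operatorname{supp}z$. The set $D_{n,F}$ contains $z$, and the coordinate $\gamma$ vanishes on it.

*Step 2. Choice of $S$.*

Let $\mathcal L$ be the finite family of compact sets consisting of the graphs of the $\overline{\Phi_i}$ and the two sets
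$$
\{(a,b,\tfrac{a+b}2):a,b\in X\},\qquad \{(a,b,\tfrac{a+b}2):a,b\in Y\}.
$$
There is a countable $S\subset\Gamma$ with the following properties.

(S1) If $L\in\mathcal L$ meets a product of $S$-boxes, then the intersection contains a point whose components are all supported in $S$.

(S2) For all $i$ and $n$, every $B\in\mathcal N(S)$, every $S$-box $V$ and every rational $q\in(0,1)$, the set
$$
J_i(B,V,n,q)=\{\gamma\in\Gamma_n:\text{for each }z'\in B\text{ there is }v\in\Phi_i(z')\cap V\text{ with }v_\gamma>q\}
$$
either is contained in $S$ or has infinite intersection with $S$.

Indeed, start with $S_0=\emptyset$. A countable set $S_k$ determines countably many requirements. Form $S_{k+1}$ by adding to $S_k$ the supports of one witness for each nonempty intersection in (S1), every finite set $J_i(B,V,n,q)$, and a countably infinite subset of every infinite one. Each box and each set $B$ involves only finitely many indices as parameters. Hence $S=\bigcup_kS_k$ works. Put $r=r_S$.

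*Step 3. Each $L\in\mathcal L$ is invariant under $r$, applied componentwise.*

Let $w\in L$. By (S1), every product of $S$-boxes around $w$ contains a point of $L$ supported in $S$. As the boxes shrink, these points converge to $r(w)$. Hence $r(w)\in L$.

In particular, $r$ maps $X$ and $Y$ into themselves and preserves midpoints. Being continuous, it is affine on both sets. The ranges $X_0$ and $Y_0$ embed in $[0,1]^S$, so they are metrizable. Moreover, $r(\overline{\Phi_i}(z))\subset\overline{\Phi_i}(z)$ for $z\in X_0\times Y_0$.

*Step 4. If $\Phi=\Phi_i$ is l.s.c. at $z\in X_0\times Y_0$, then $r(\operatorname{cl}\Phi(z))\subset\operatorname{cl}\Phi(z)$.*

Fix $u\in\operatorname{cl}\Phi(z)$ and an $S$-box $V_0$ containing $u$. Let $(n_k,q_k)_{k\ge1}$ list each element of $\mathbb N\times(\mathbb Q\cap(0,1))$ infinitely often. We construct $S$-boxes $V_0\supset V_1\supset\cdots$, all meeting $\Phi(z)$.

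Call $k$ *active* if there are $v\in\Phi(z)\cap V_{k-1}$ and $\gamma\in\Gamma_{n_k}\setminus S$ with $v_\gamma>q_k$. If $k$ is not active, put $V_k=V_{k-1}$.

If $k$ is active, lower semicontinuity and Step 1 give $B\in\mathcal N(S)$ with $z\in B$ and $\gamma\in J_i(B,V_{k-1},n_k,q_k)$. Since $\gamma\notin S$, (S2) shows that this last set contains an index $\gamma_k\in S$ different from all those chosen before. Put
$$
V_k=V_{k-1}\cap\{v:v_{\gamma_k}>q_k\}.
$$
This is an $S$-box, and it meets $\Phi(z)$ because $z\in B$.

By compactness, there is $w\in\bigcap_k\operatorname{cl}(\Phi(z)\cap V_k)$. We claim that $\operatorname{supp}w\subset S$. Suppose instead that $w_\gamma>q$ for some $\gamma\notin S$ and some rational $q>0$. By (G), choose $n$ such that $\gamma\in\Gamma_n$ and $\Gamma_n\cap\operatorname{supp}w$ is finite. Every $k$ with $(n_k,q_k)=(n,q)$ is active, since $w\in\operatorname{cl}(\Phi(z)\cap V_{k-1})$. Hence $w_{\gamma_k}\ge q$ for infinitely many distinct $\gamma_k\in\Gamma_n$, a contradiction.

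Thus, for each $S$-box $V_0$ containing $u$, the set $\operatorname{cl}\Phi(z)\cap\operatorname{cl}V_0$ contains a point supported in $S$. As $V_0$ shrinks, these points converge to $r(u)$. This proves Step 4.

Finally, either $\Phi_i^\sharp(z)=\overline{\Phi_i}(z)$, or $\Phi_i$ is l.s.c. at $z$ and $\Phi_i^\sharp(z)=\operatorname{cl}\Phi_i(z)$. Steps 3 and 4 cover these two cases. ∎

We can now prove the fixed point principle behind the main theorem.

**Proposition 1.** *Let $X,Y$ be Gul'ko compact convex sets and let $K,T$ have the AIP. Let $N\supset W$ be open in $D$, and let $Q:N\rightrightarrows X$ have the AIP and satisfy $Q\subset\operatorname{cl}K$. Then $x\in Q^\sharp(z)$ for some $z=(x,y)\in W$.*

*Proof.* Passing to pointwise closures, we may assume that $K,T,Q$ have closed values.

*Case I: $X$ and $Y$ are metrizable.*

The complement of the diagonal in $X\times X$ is Lindelöf, so countably many continuous linear functionals separate the points of $X$. After scaling, they embed $X$ affinely in $\ell_2$. The same holds for $Y$. By Lemma 1 c), we may assume that $X,Y\subset\ell_2$.

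Suppose that $x\notin Q^\sharp(z)$ for all $z\in W$; this includes the possibility that $W$ is empty. Then the compact set
$$
W_1=\{z\in W:x\in\overline Q(z)\}
$$
lies in $\Omega_Q$. Lemma 2 a) gives a Kakutani correspondence $\Psi\subset Q$ on $\Omega_Q$. Choose a continuous $\alpha:D\to[0,1]$ with support in $\Omega_Q$ and equal to $1$ near $W_1$. On $N$, put
$$
Q_1=\alpha\Psi+(1-\alpha)Q\subset Q .
$$
Then $x\notin\overline{Q_1}(z)$ for every $z\in W$. On $W_1$ this holds because $\overline{Q_1}(z)=\Psi(z)\subset Q^\sharp(z)$. On $W\setminus W_1$ it holds because $\overline{Q_1}\subset\overline Q$.

Choose a continuous $\beta:D\to[0,1]$ with support in $N$ and equal to $1$ near $W$. Put
$$
H=\beta Q_1+(1-\beta)K\subset K .
$$
By Lemma 1 b), $H$ has the AIP. Since $H=Q_1$ near $W$, compactness gives $\delta>0$ such that
$$
\|x-u\|>\delta\qquad(z\in W,\ u\in\overline H(z)). \tag{1}
$$

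Apply Lemma 3 to $H\subset K$ and to $T\subset T$, obtaining sequences $H_n$ and $T_n$. Each $H_n\times T_n$ has a fixed point $z_n=(x_n,y_n)$. Choose $u_n\in H(z_n)$ with $\|x_n-u_n\|\le\delta$, and let $(z,u)$ be a cluster point of $(z_n,u_n)$. Lemma 3 gives $z\in W_0$. But $u\in\overline H(z)$ and $\|x-u\|\le\delta$, contradicting (1).

*Case II: $X$ and $Y$ are arbitrary Gul'ko compact convex sets.*

Extend $Q$ by empty values and apply Lemma 4 to $K,T,Q$. Put $D_0=X_0\times Y_0$. For $\Phi\in\{K,T,Q\}$, let $\Phi_0$ be the restriction of $r\circ\Phi$ to $D_0$, or to $N\cap D_0$ in the case of $Q$. These correspondences have the AIP, and $Q_0\subset K_0$.

By compactness,
$$
\operatorname{cl}\Phi_0(z)=r(\operatorname{cl}\Phi(z)),\qquad \overline{\Phi_0}(z)\subset r(\overline\Phi(z)).
$$
Hence upper semicontinuity at a point of $D_0$ passes from $\Phi$ to $\Phi_0$. So does lower semicontinuity, since $r$ is continuous. Together with Lemma 4, this gives
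$$
\Phi_0^\sharp(z)\subset r(\Phi^\sharp(z))\subset\Phi^\sharp(z) \tag{2}
$$
on the domain of $\Phi_0$.

Let $W'$ be the set defined from $K_0,T_0$ in the same way as $W$. By (2), $W'\subset W\cap D_0\subset N\cap D_0$. Case I gives $z\in W'$ with $x\in Q_0^\sharp(z)$, and (2) finishes the proof. ∎

**Theorem 1.** *Let $X,Y$ be Gul'ko compact convex sets, for instance weakly compact convex subsets of Banach spaces with their weak topologies. Assume that:*

*i) $K$ and $T$ have the AIP;*

*ii) each point of $W\cap A$ has an open neighborhood on which $\operatorname{co}G$ has the AIP;*

*iii) $x\notin(\operatorname{co}G)^\sharp(z)$ for each $z=(x,y)\in W\cap A$.*

*Then there is $z^*=(x^*,y^*)\in W$ such that*
$$
f(z^*,u)\not\subset\Lambda(x^*)\qquad\text{for all }u\in K(z^*).
$$
*In particular, $z^*$ solves (GVQEP). If, in addition, $K$ and $T$ are semicontinuous at each point and $W_0$ is closed, then $x^*\in\operatorname{cl}K(z^*)$ and $y^*\in\operatorname{cl}T(z^*)$.*

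*Proof.* Suppose that $W\subset A$. Let $N$ be the union of the neighborhoods in ii), and put $Q=\operatorname{co}G$ on $N$. By Lemma 1 a), $Q$ has the AIP. Also $Q\subset K$, because $K$ has convex values. Proposition 1 now contradicts iii). Hence there is $z^*\in W\setminus A$. The last assertion follows from Definition 1. ∎

**Remark 1.** Theorem 1 contains [14, Theorem 1]. Take $\Lambda=-C$ and the norm topologies.

- The continuity assumptions on $K$ and $T$ in [14] give i), by Lemma 1 d).
- We read hypothesis iv b) of [14] as it is used in the proof there, namely as making $P$ convex valued. Then $\operatorname{co}G=G$, and hypotheses iv c) and iv d) give ii).
- Hypothesis iv a) says that $x\notin\overline P(z)$ for all $z\in D$, which implies iii).

We do not need iv e), iv f), the nonemptiness of the lower sections of $\overline K$, or the inclusion $B(K(X);1/n_0)\subset X$. Removing the last two matters: if the balls are taken in the ambient Banach space, together they make the compact set $X$ open.

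**Remark 2.** Conditions ii) and iii) can be replaced by a condition of the type used in [10]: for each $z\in W\cap A$, we have $x\notin\operatorname{co}G(z)$, and $\operatorname{co}G$ contains a Kakutani correspondence near $z$. Indeed, if $W\subset A$, a finite partition of unity gives a Kakutani correspondence $Q\subset\operatorname{co}G$ near $W$. Then $Q^\sharp=Q$, and Proposition 1 gives a contradiction.

The improvement in the conclusion already appears for a simple bilinear constraint.

**Example 1.** Let $X$ be the unit ball of an infinite-dimensional Hilbert space with the weak topology, let $Y$ be a point, and put
$$
K(x)=\{u\in X:\langle x,u\rangle\le\tfrac12\}.
$$
If $u\in K(x)$ and $0\le t<1$, then $tu\in K(x')$ for all $x'$ near $x$. Hence $K$ is l.s.c., and $W=W_0=\{x:\|x\|^2\le\frac12\}$. So Theorem 1 produces solutions with $x^*\in K(x^*)$.

In contrast, $\widehat W$ contains every $x$ with $\|x\|^2\le\frac34$. To see this, take an orthonormal sequence $(e_n)$ orthogonal to $x$. Then $x-\frac12e_n\in K(x+\frac12e_n)$, and both sequences converge weakly to $x$.

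If closures of graphs are retained, no restriction on the compact convex sets is needed.

**Theorem 2.** *Let $X,Y$ be arbitrary compact convex sets. Assume that:*

*i) $K$ and $T$ have the AIP;*

*ii) each point of $\widehat W\cap A$ has an open neighborhood on which $\operatorname{co}G$ has the AIP;*

*iii) $x\notin\overline{\operatorname{co}G}(z)$ for each $z\in\widehat W\cap A$.*

*Then $\widehat W\setminus A\ne\emptyset$, so (GVQEP) has a solution.*

*Proof.* Suppose that $\widehat W\subset A$. Choose a continuous $\beta:D\to[0,1]$, equal to $1$ near $\widehat W$ and supported in the union of the neighborhoods in ii). Put $H=\beta\operatorname{co}G+(1-\beta)K\subset K$. The product $M=H\times T$ has the AIP.

For each closed convex symmetric neighborhood $V$ of $0$, choose a polytope $L\subset D$ with $D\subset L+V$, and a Kakutani correspondence $\Psi:L\rightrightarrows D$ with $\Psi\subset M+V$. The correspondence $(\Psi+V)\cap L$ is Kakutani, so it has a fixed point $z_V$. Then $z_V\in M(z_V)+2V$.

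Any cluster point $z$ of the net $(z_V)$ satisfies $z\in\overline M(z)$. Hence $z\in\widehat W$ and $x\in\overline H(z)=\overline{\operatorname{co}G}(z)$, contrary to iii). ∎

## 4. Applications and counterexamples

The first application extends the one-correspondence, compact case of Wu's theorem [17] beyond metrizable sets. It also lets the type of semicontinuity vary from point to point.

**Corollary 1.** *Let $X$ be a Gul'ko compact convex set. If $\Phi:X\rightrightarrows X$ has nonempty closed convex values and is u.s.c. or l.s.c. at each point, then $\Phi$ has a fixed point.*

*Proof.* By Lemma 1 d), $\Phi$ has the AIP, and $\Phi^\sharp=\Phi$. Apply Proposition 1 with $Y$ a point, $N=D$ and $K=Q=\Phi$. ∎

For l.s.c. constraints, the set $A$ need be neither open, as in [14, Theorem 1], nor closed, as in [14, Theorem 3].

**Corollary 2.** *Let $X,Y$ be Gul'ko compact convex sets and let $K,T$ have nonempty convex values. Assume that:*

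*i) $K$ is l.s.c. and $T$ is semicontinuous at each point;*

*ii) the restriction of $G$ to $W\cap A$ is l.s.c.;*

*iii) $x\notin\operatorname{cl}\operatorname{co}G(z)$ for each $z\in W\cap A$.*

*Then (GVQEP) has a solution in $W$, which is the closure of $\{z:x\in\operatorname{cl}K(z),\ y\in\operatorname{cl}T(z)\}$.*

*Proof.* Suppose that $W\subset A$. Put $Q=\operatorname{co}G$ on $W$ and $Q=K$ elsewhere. Taking convex hulls preserves lower semicontinuity. Since $W$ is closed and $Q\subset K$, the correspondence $Q$ is l.s.c. on $D$. It therefore has the AIP, and $Q^\sharp=\operatorname{cl}Q$. Proposition 1 contradicts iii). ∎

We next show that Gul'ko compactness cannot be weakened to Corson compactness.

**Lemma 5.** *Let $N$ be a topological space and let $\rho_\gamma:N\to[0,1]$, $\gamma\in\Gamma$, be continuous. Then*
$$
\Phi(x)=\Big\{u\in[0,1]^\Gamma:\ \sum_{\gamma}\rho_\gamma(x)u_\gamma\le1,\ \text{ and }u_\gamma=1\text{ whenever }\rho_\gamma(x)=0\Big\}
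$$
*is l.s.c. and has nonempty compact convex values.*

*Proof.* The sum is the supremum of its finite subsums, so $\Phi(x)$ is closed and convex. It contains the indicator function of $\{\gamma:\rho_\gamma(x)=0\}$.

Fix $u\in\Phi(x)$, a finite set $F\subset\Gamma$ and $\eta\in(0,1)$. For all $x'$ near $x$,
$$
(1-\eta)\sum_{\gamma\in F}\rho_\gamma(x')u_\gamma<1,
$$
and $\rho_\gamma(x')>0$ for every $\gamma\in F$ with $\rho_\gamma(x)>0$. For such $x'$, define
$$
u'_\gamma=\begin{cases}1,&\rho_\gamma(x')=0,\\ (1-\eta)u_\gamma,&\rho_\gamma(x')>0,\ \gamma\in F,\\ 0,&\text{otherwise}.\end{cases}
$$
Then $u'\in\Phi(x')$. If $\gamma\in F$ and $\rho_\gamma(x')=0$, then $\rho_\gamma(x)=0$, so $u_\gamma=1$. Hence $|u'_\gamma-u_\gamma|\le\eta$ for all $\gamma\in F$. This proves lower semicontinuity. ∎

**Theorem 3.** *There is an l.s.c. correspondence $\Phi:X\rightrightarrows X$ with nonempty compact convex values and no fixed point in each of the following cases:*

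*a) $X=[0,1]^\Gamma$, for any uncountable $\Gamma$;*

*b) $X$ is a suitable Corson compact convex set.*

*On each of these sets there is a problem (GVQEP) which satisfies i)–iii) of Theorem 1 and has no solution.*

*Proof.* a) Apply Lemma 5 with $\rho_\gamma(x)=x_\gamma$. A fixed point would have no zero coordinate and would satisfy $\sum_\gamma x_\gamma^2\le1$. This is impossible for uncountable $\Gamma$.

b) Let $\Gamma$ be the set of all functions $t:\alpha\to(0,1]$ defined on countable ordinals $\alpha$, including the empty function. Put $I=[0,1]^\Gamma$. For $t$ with domain $\alpha$, let
$$
E_t=\{x\in I:\ x_t=0,\ \text{ and }x_{t|\beta}=t(\beta)\text{ for all }\beta<\alpha\}.
$$
This set is defined by countably many coordinate equations. It is therefore the zero set of a continuous function $\rho_t:I\to[0,1]$.

The sets $E_t$ are pairwise disjoint. Indeed, if $x\in E_s\cap E_t$, transfinite induction shows that $s$ and $t$ agree on their common domain. If $s$ were a proper initial segment of $t$, then $x_s$ would be both zero and positive. By symmetry, $s=t$.

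Every countably supported $x\in I$ lies in some $E_t$. To find $t$, define $t(\beta)=x_{t|\beta}$ recursively for as long as this number is positive. The indices $t|\beta$ used in this process are distinct elements of $\operatorname{supp}x$. The recursion therefore stops at a countable ordinal, and then $x\in E_t$.

Consider the nonempty compact set
$$
L=\Big\{(x,u)\in I\times I:\sum_t\rho_t(x)u_t\le1\Big\}.
$$
For a Radon probability measure $\mu$ on $L$, define $b(\mu)\in I$ by $b(\mu)_t=\int u_t\,d\mu(x,u)$. The map $b$ is affine and weak* continuous, so its range $X$ is a compact convex subset of $\mathbb R^\Gamma$.

We claim that each $b(\mu)$ has countable support. Integrating finite subsums gives
$$
\sum_t\int\rho_t(x)u_t\,d\mu\le1,
$$
so all but countably many of these integrals vanish. By disjointness, $\mu\{(x,u)\in L:x\in E_t\}=0$ for all but countably many $t$. Outside the two exceptional sets of indices, we have both $\rho_t(x)>0$ and $\rho_t(x)u_t=0$ almost everywhere. Hence $b(\mu)_t=0$. This proves the claim, so $X$ is Corson compact.

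Define $\Phi$ on $X$ by Lemma 5. If $u\in\Phi(x)$, then $(x,u)\in L$, and the Dirac measure at this point shows that $u\in X$. Each $x\in X$ belongs to some $E_t$. Then $x_t=0$, whereas $u_t=1$ for every $u\in\Phi(x)$. Thus $x\notin\Phi(x)$.

For the last assertion, let $Y$ be a point, $T\equiv Y$, $K\equiv X$, $Z=\mathbb R$ and $C\equiv[0,\infty)$. Put $f(x,y,u)=\{-1\}$ if $u\in\Phi(x)$, and $f(x,y,u)=\{1\}$ otherwise. Then $G=(\operatorname{co}G)^\sharp=\Phi$, so i)–iii) hold. Since $G$ has no empty value, there is no solution. ∎

**Remark 3.** Two further features of Theorem 1 are needed even in finite dimensions. In both examples, $Y$ is a point.

First, $K^\sharp$ cannot be replaced by $\operatorname{cl}K$ when $K$ is only a.l.s.c. On $X=[0,1]^2$, let $K(0,0)=\{(1,0)\}$. For $t>0$, let $K(t,0)$ be the segment from $(0,0)$ to $(1,t)$. For $x_2>0$, let $K(x)=[0,1]\times\{0\}$. Every value $K(x)$ with $x\neq0$ contains the origin, and $d((1,0),K(x))\le x_1$ for all $x$. So $K$ is a.l.s.c. with compact convex values, yet it has no fixed point.

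Second, $W$ cannot be replaced by $W_0$ in the conclusion. On $X=[-1,1]$, let $K(x)=\{1\}$ for $x\le0$ and $K(x)=X$ for $x>0$, and choose $f$ so that $P\equiv\{-1\}$. Conditions i)–iii) hold, and $W_0=A=(0,1]$. The only solution in $W$ is $0$.

## 5. Concluding remarks

On Gul'ko compact convex sets, and in particular on weakly compact ones, the generalized vector quasi-equilibrium problem is solvable under the approximate inclusion property. Closures of graphs are needed only where the data fail to be locally semicontinuous. On arbitrary compact convex sets, the version with closures of graphs remains true, while the sharper version fails already for Corson compacta.

We have worked in locally convex spaces throughout, so the Zima-type setting of [14, Theorem 3] is not covered. We also leave open the exact description of the compact convex sets on which Corollary 1 holds.

## References

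[1] D. Amir, J. Lindenstrauss, The structure of weakly compact sets in Banach spaces, *Ann. of Math.* 88 (1968), 35–46.

[2] Y. Benyamini, M. E. Rudin, M. Wage, Continuous images of weakly compact subsets of Banach spaces, *Pacific J. Math.* 70 (1977), 309–324.

[3] M. Castellani, M. Giuli, Existence of quasiequilibria in metric vector spaces, *J. Math. Anal. Appl.* 484 (2020), 123751.

[4] H. H. Corson, J. Lindenstrauss, Continuous selections with nonmetrizable range, *Trans. Amer. Math. Soc.* 121 (1966), 492–504.

[5] F. Deutsch, P. Kenderov, Continuous selections and approximate selection for set-valued mappings and applications to metric projections, *SIAM J. Math. Anal.* 14 (1983), 185–194.

[6] K. Fan, Fixed-point and minimax theorems in locally convex topological linear spaces, *Proc. Nat. Acad. Sci. U.S.A.* 38 (1952), 121–126.

[7] A. Fryszkowski, L. Górniewicz, Mixed semicontinuous mappings and their applications to differential inclusions, *Set-Valued Anal.* 8 (2000), 203–217.

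[8] G. Gruenhage, Monotonically monolithic spaces, Corson compacts, and D-spaces, *Topology Appl.* 159 (2012), 1559–1564.

[9] S. P. Gul'ko, On the structure of spaces of continuous functions and their complete paracompactness, *Russian Math. Surveys* 34:6 (1979), 36–44.

[10] W. He, N. C. Yannelis, Existence of Walrasian equilibria with discontinuous, non-ordered, interdependent and price-dependent preferences, *Econom. Theory* 61 (2016), 497–513.

[11] C. Hervés-Beloso, M. Patriche, A fixed point theorem and equilibria of abstract economies with w-upper semicontinuous set-valued maps, arXiv:1304.1033.

[12] W. Marciszewski, Lindelöf property in function spaces and a related selection theorem, *Proc. Amer. Math. Soc.* 101 (1987), 545–550.

[13] E. Michael, Continuous selections I, *Ann. of Math.* 63 (1956), 361–382.

[14] M. Patriche, Generalized vector quasi-equilibrium problems involving relaxed continuity of the set-valued maps, arXiv:1605.03051.

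[15] W. Shafer, H. Sonnenschein, Equilibrium in abstract economies without ordered preferences, *J. Math. Econom.* 2 (1975), 345–348.

[16] G. A. Sokolov, On some classes of compact spaces lying in Σ-products, *Comment. Math. Univ. Carolin.* 25 (1984), 219–231.

[17] X. Wu, A new fixed point theorem and its applications, *Proc. Amer. Math. Soc.* 125 (1997), 1779–1783; erratum, 126 (1998), 2197.

[18] X. Zheng, Approximate selection theorems and their applications, *J. Math. Anal. Appl.* 212 (1997), 88–97.
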